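# Set-Family Inequalities for the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *strengthened clique-family* (SCF) inequalities of Letchford and Ventura are built from a collection of cliques. We show that arbitrary vertex sets can be used instead, provided that vertices are charged for their overlap with non-neighbours and those with too large a charge are dropped. The resulting *set-family* inequalities include every SCF inequality. Together with non-negativity, they describe the stable set polytopes of both quasi-line and near-bipartite graphs. On an infinite family of $n$-vertex graphs, one of them improves the bound on the stability number given by all clique and SCF inequalities by a factor of $n/\mathrm{polylog}\,n$. They also include non-rank facets of unbounded split rank. Two small examples disprove the conjecture of Letchford and Ventura on knits.

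**Keywords:** stable set problem; polyhedral combinatorics; cutting planes

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph. A *stable set* is a set of pairwise non-adjacent vertices, and the *stable set polytope* $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of such sets. Its valid inequalities supply cutting planes for the maximum-weight stable set problem.

One way to obtain such inequalities is to take a collection of cliques, count how many contain each vertex, and round. Oriolo's clique-family inequalities [12] arise in this way. They were improved by Pêcher and Wagler [15], and then by Letchford and Ventura [10], whose SCF inequalities dominate both earlier versions. However, the SCF inequalities are split cuts, so even all of them together can at best halve the bound given by the clique inequalities.

Here we remove the assumption that the members of the collection are cliques. Theorem 1 gives an explicit valid inequality for any collection of vertex sets, and contains the main theorem of [10] as a special case. We measure the gain in three ways.

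- The new inequalities and non-negativity describe $\mathrm{STAB}(G)$ whenever $G$ is quasi-line or near-bipartite. The SCF inequalities fail for the second class.
- On suitable $n$-vertex graphs, the bound on the stability number improves by a factor of $n/\mathrm{polylog}\,n$. No valid inequalities can improve it by a factor larger than $n$.
- On other suitable graphs, they define facets that are not implied by the theta body together with any prescribed number of rounds of split cuts.

Section 2 collects the earlier results that we need. Section 3 contains the theorems and examples, including two counterexamples to Conjecture 1 of [10]. Section 4 poses some questions.

For $y\in\mathbb R^V$ and $S\subseteq V$, we write $y(S)$ for $\sum_{v\in S}y_v$. Inequalities that differ by a positive factor are identified.

## 2 Literature Review

### 2.1 Some known inequalities

Each clique $C$ gives the *clique* inequality $x(C)\le1$ [13]. These inequalities and non-negativity define the polytope $\mathrm{QSTAB}(G)$.

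Take maximal cliques $C_1,\dots,C_p$, with repetitions allowed, and let $\mu_v$ be the number that contain $v$. Let $q$ be an integer not dividing $p$, with $2\le q<p/2$. Write $p=kq+r$ with $0<r<q$, so that $k\ge2$. Letchford and Ventura [10] used mixed-integer rounding [11] to derive the SCF inequality

$$\sum_{v\in V}f(\mu_v)\,x_v\le(q-r)k,\tag{1}$$

where $f(\mu)=(q-r)\lfloor\mu/q\rfloor+\max\{0,(\mu\bmod q)-r\}$.

For integers $s\ge2$ and $n>2s$, the *$(n,s)$-web* has vertex set $\mathbb Z_n$, and two distinct vertices are non-adjacent exactly when their circular distance is less than $s$. Trotter [18] showed that $x(W)\le s$ is valid if $W$ induces such a web. (Some authors call these graphs antiwebs.)

More generally, let $Q$ be a clique and let $W_i$ induce an $(n_i,s_i)$-web with $\gcd(n_i,s_i)=1$, for $i\in I$. Either $Q$ or $I$ may be empty. If these sets are disjoint and all edges between different sets are present, we obtain the *joined web* inequality

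$$x(Q)+\sum_{i\in I}x(W_i)/s_i\le1.\tag{2}$$

### 2.2 Complete descriptions

A graph is *quasi-line* if the neighbours of each vertex can be covered by two cliques. Eisenbrand *et al.* [2] proved that the non-negativity, clique and clique-family inequalities describe $\mathrm{STAB}(G)$ for these graphs.

A graph is *near-bipartite* if the non-neighbours of each vertex induce a bipartite graph. Complements of quasi-line graphs are examples. Shepherd [17] proved that non-negativity and the inequalities (2) describe $\mathrm{STAB}(G)$ for near-bipartite graphs.

A *knit* [10] consists of two disjoint circular interval graphs, each drawn on its own circle, with edges between them such that the neighbours of any vertex on the other circle form an interval. Conjecture 1 of [10] asserts that the non-negativity, clique and SCF inequalities suffice for knits.

### 2.3 Split cuts and semidefinite bounds

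A *split cut* for a polytope is an inequality valid on both sides of a disjunction "$\ell^Tx\le k$ or $\ell^Tx\ge k+1$", with $\ell$ and $k$ integral. Adding all split cuts gives the *split closure*. Let $\mathrm{SC}^j(G)$ be the result of applying this operation $j$ times to $\mathrm{QSTAB}(G)$. The *split rank* of an inequality is the least $j$ for which it is valid for $\mathrm{SC}^j(G)$.

Bodur *et al.* [1] showed that the split closure of a packing polytope $K$ containing the unit vectors is again of this kind, and contains $\frac12K$. Therefore

$$2^{-j}\,\mathrm{QSTAB}(G)\subseteq\mathrm{SC}^j(G).\tag{3}$$

The *theta body* $\mathrm{TH}(G)$ is a convex set containing $\mathrm{STAB}(G)$, and each of its facets is defined by a clique or non-negativity inequality [6, Section 9.3]. The maximum of $x(V)$ over it is the Lovász number $\vartheta(G)$.

A graph is *vector $\kappa$-colourable* if its vertices can be given unit vectors whose inner product is at most $-1/(\kappa-1)$ on every edge. If $G$ is not complete, its complement is vector $\vartheta(G)$-colourable [8]. Feige, Langberg and Schechtman [3] proved that, for some constant $c$ and infinitely many $n$, there is a vector $O(\log n/\log\log n)$-colourable graph on $n$ vertices with no stable set larger than $(\log n)^c$.

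### 2.4 Counting arguments

For all integers $N$ and $t$ we have $(N-t)(N-t-1)\ge0$, that is,

$$tN\le\frac{t(t+1)}2+\frac{N(N-1)}2.\tag{4}$$

This fact underlies Johnson's bound for constant-weight codes [7] and Padberg's clique inequalities for the Boolean quadric polytope [14]. Its closest use for stable sets is by Giandomenico and Letchford [4]. They showed that rounded inequalities of this kind for the cut polytope imply, after projection, the clique, web and antiweb inequalities, among others.

We also need a consequence of Katona's shadow theorem [9]. A family of $w$-subsets of a $p$-set, any two of which share more than $h$ elements, has at most $\binom p{w-h-1}$ members (where $0\le h<w\le p$).

## 3 Set-Family Inequalities

Subsection 3.1 derives the inequalities and studies their strength. Subsection 3.2 gives the counterexamples and the facets of large split rank.

### 3.1 Theoretical results

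We start with two observations on (1). First, $f(\mu)+f(p-\mu)=(q-r)k$ for $0\le\mu\le p$. Non-adjacent vertices can have multiplicities $\mu$ and $p-\mu$, so no larger function of the multiplicity is valid for all graphs with the same right-hand side.

Second, checking the cases $(\mu\bmod q)\le r$ and $(\mu\bmod q)>r$ gives

$$f(\mu_v)=\min\{(q-r)\ell^*_v,\ \mu_v-r\ell^*_v\},\qquad\text{where }\ell^*_v=\lceil(\mu_v-r)/q\rceil\ge0.\tag{5}$$

For $x\in\mathrm{QSTAB}(G)$, the first term yields (1) when $\sum_v\ell^*_vx_v\le k$. The second yields it when $\sum_v\ell^*_vx_v\ge k+1$, because $\sum_v\mu_vx_v\le p$. Thus SCF inequalities are split cuts.

Now let $C_1,\dots,C_p$ be *arbitrary* subsets of $V$, with repetitions allowed. Let $\mu_v$ count the sets containing $v$, and let $\mu_{uv}$ count those containing both $u$ and $v$. Give each vertex a positive integer *level* $\ell_v$ and a real *charge* $\lambda_v\ge0$, such that

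$$\mu_{uv}\le\lambda_u\ell_v+\lambda_v\ell_u\qquad\text{for all distinct non-adjacent }u,v.\tag{6}$$

Suitable charges exist for any levels. For example, take $\lambda_v$ to be the largest value of $\mu_{uv}/(2\ell_u)$ over the non-neighbours $u$ of $v$, or zero if there are none. All charges can be zero exactly when all the sets are cliques.

Choose a positive integer $t$, put $P=p\,t(t+1)/2$, and choose a real number $q$ with $0<q\le P$. Define

$$k=\lfloor P/q\rfloor,\qquad r=P-kq,\qquad b=(q-r)k,$$

and, for each vertex $v$,

$$m_v=t\mu_v-\lambda_v(k+1-\ell_v),\qquad a_v=\min\{(q-r)\ell_v,\ m_v-r\ell_v\}.$$

The following is our main result.

**Theorem 1** *Suppose that (6) holds, and let*
$$R=\{v\in V:\ a_v>0\ \text{ and }\ \lambda_v(b+a_v)\le r\,a_v\}.$$
*Then the "set-family" (SF) inequality*

$$\sum_{v\in R}a_vx_v\le(q-r)\lfloor P/q\rfloor\tag{7}$$

*is valid for $\mathrm{STAB}(G)$.*

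PROOF. Suppose not. Let $S\subseteq R$ be an inclusion-minimal stable set with $a(S)>b$, and put $z=\ell(S)$. Since $a(S)\le(q-r)z$ and $z$ is an integer, we have $z\ge k+1$.

By minimality, $a(S)\le b+a_v$ for every $v\in S$. The definition of $R$ then gives

$$\lambda(S)\le r\sum_{v\in S}\frac{a_v}{b+a_v}\le r\sum_{v\in S}\frac{a_v}{a(S)}=r.\tag{8}$$

Apply (4) with $N=|S\cap C_j|$ and sum over $j$, as in Johnson's argument. Using (6), we obtain

$$t\,\mu(S)\le P+\sum_{\{u,v\}\subseteq S}\mu_{uv}\le P+\sum_{v\in S}\lambda_v(z-\ell_v).$$

Hence $m(S)\le P+(z-k-1)\lambda(S)$, which is at most $P+(z-k-1)r$ by (8). It follows that

$$a(S)\le m(S)-rz\le P-(k+1)r=(q-r)k=b,$$

a contradiction. □

**Proposition 1** *Every clique inequality and every SCF inequality is an SF inequality.*

PROOF. For a clique, use that set alone, with $t=q=1$, unit levels and zero charges.

For (1), use the same cliques and the same $q$, with $t=1$, zero charges and $\ell_v=\max\{1,\ell^*_v\}$. Then $P=p$ and $m_v=\mu_v$. If $\mu_v>r$, then (5) gives $a_v=f(\mu_v)>0$, so $v\in R$. Otherwise $a_v\le0$ and $f(\mu_v)=0$. □

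We next turn to webs, for which we use sets that are not cliques.

**Lemma 1** *If $s$ does not divide $n$, the $(n,s)$-web has a collection of $ns$ vertex sets with $\mu_v=n+s-1$ for every vertex and $\mu_{uv}=2$ for every non-adjacent pair.*

PROOF. Write $n=\beta s+e$, with $\beta\ge2$ and $1\le e<s$. For $g=1,\dots,s$, define a sequence $\Gamma_g$. It begins with $(g,\,s,\,e-g)$ if $g<e$, and with $(g,\,s+e-g)$ if $g\ge e$. In both cases it ends with $\beta-1$ further entries equal to $s$. The entries are positive and sum to $n$, and any two cyclically consecutive entries sum to at least $s$.

For each $g$ and each $i\in\mathbb Z_n$, form the set of vertices visited by starting at $i$ and taking steps of the lengths listed in $\Gamma_g$. This gives $ns$ sets. The multiplicity of each vertex is the total number of entries in the sequences, namely

$$(e-1)(\beta+2)+(s-e+1)(\beta+1)=n+s-1.$$

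Let $1\le d<s$. A set contains both $u$ and $u+d$ exactly when one of its steps leads from $u$ to $u+d$. So $\mu_{u,u+d}$ is the number of entries equal to $d$. If $d<e$, these come from $g=d$ and from $e-g=d$. If $d\ge e$, they come from $g=d$ and from $s+e-g=d$. There are two in either case. □

**Theorem 2** *Every joined web inequality (2) is an SF inequality.*

PROOF. Let $p$ be a positive common multiple of the numbers $n_is_i$, and let $k\ge2$ be a common multiple of the $s_i$. Repeat each set from Lemma 1 for $W_i$ exactly $p/(n_is_i)$ times, to obtain $C^i_1,\dots,C^i_p$. Put $C_j=Q\cup\bigcup_iC^i_j$. Choose levels and charges as follows:

- on $W_i$, let $\ell_v=k/s_i$ and $\lambda_v=p/(n_ik)$;
- on $Q$, let $\ell_v=k$ and $\lambda_v=0$;
- elsewhere, let $\ell_v=1$ and $\lambda_v=0$.

For a non-adjacent pair inside $W_i$, both sides of (6) equal $2p/(n_is_i)$. Every other non-adjacent pair has $\mu_{uv}=0$.

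Take $t=1$ and $q=\frac pk\big(1-\frac3{5k}\big)$. Then $p-kq=3p/(5k)$, which is less than $q$ because $k\ge2$. Thus $\lfloor P/q\rfloor=k$ and $r=3p/(5k)$.

For $v\in W_i$, since $s_i/n_i<1/2$, we have

$$m_v=\frac{p(n_i+s_i-1)}{n_is_i}-\frac p{n_ik}\Big(k+1-\frac k{s_i}\Big)=\frac p{s_i}\Big(1-\frac{s_i}{n_ik}\Big)\ge q\ell_v.$$

Hence $a_v=(q-r)\ell_v=b/s_i$. The condition for $v\in R$ becomes $\lambda_v(s_i+1)\le r$, that is, $(s_i+1)/n_i\le3/5$. This holds because $n_i\ge2s_i+1$ and $s_i\ge2$.

For $v\in Q$ we have $m_v=p\ge qk$, so $a_v=b$ and $v\in R$. All remaining vertices have $a_v<0$. Dividing (7) by $b$ gives (2). □

**Corollary 1** *If $G$ is quasi-line or near-bipartite, the non-negativity and SF inequalities describe $\mathrm{STAB}(G)$.*

PROOF. Clique-family inequalities are dominated by SCF inequalities [10], so the first case follows from [2] and Proposition 1. The second follows from [17] and Theorem 2. □

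The two descriptions themselves are due to [2, 17]. The corollary shows that the single formula (7) supplies both.

The sets in the next proof come from the random hyperplanes of Goemans and Williamson [5]. Šámal [16] used the same construction, with the same constant $\pi/2$, to compare vector colourings with fractional cut covers.

**Theorem 3** *Suppose that the complement of $G$ is vector $\kappa$-colourable, with $\kappa\ge2$. Let $k$ be the least odd integer with $k\ge\pi(\kappa-1)/2$. Then $x(V)\le k$ is an SF inequality.*

PROOF. Let $y_v$ be the vectors of the colouring. For a standard Gaussian vector $\xi$, let $X=\{v:\xi^Ty_v>0\}$. The distribution of $X$ is invariant under complementation. For distinct non-adjacent $u$ and $v$,

$$\Pr[u,v\in X]=\frac14+\frac{\arcsin(y_u^Ty_v)}{2\pi}<\frac14-\frac1{2\pi(\kappa-1)}\le\frac{k-1}{4k}.$$

Approximate this distribution by a rational one, also invariant under complementation, that preserves the strict inequalities. Clearing denominators gives $p$ sets and a number $\lambda$ with $0\le\lambda<p(k-1)/(8k)$, such that $\mu_v=p/2$ for all $v$ and $\mu_{uv}\le2\lambda$ for all non-adjacent pairs.

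Use unit levels, charges equal to $\lambda$, and $t=(k+1)/2$. Put $q_0=P/(k+1)=p(k+3)/8$. Then

$$t\mu_v-\lambda k>\frac{p(k+1)}4-\frac{p(k-1)}8=q_0\qquad\text{and}\qquad\lambda(k+1)<q_0.$$

Take $q=q_0+\varepsilon$ with $\varepsilon>0$ sufficiently small. Then $\lfloor P/q\rfloor=k$ and $r=q_0-k\varepsilon$, and we still have $m_v\ge q$ and $\lambda(k+1)\le r$. So $a_v=q-r$ for all $v$, and $R=V$. □

In particular, on every graph some SF inequality bounds $x(V)$ by at most $\frac\pi2\vartheta(G)+\frac12$. The SCF inequalities have no comparable guarantee.

**Corollary 2** *There is a constant $c$ such that, for infinitely many $n$, some graph $G$ on $n$ vertices has the following properties.*

1. *One SF inequality gives $x(V)\le O(\log n)$.*
2. *For every $j\ge0$, some point of $\mathrm{SC}^j(G)$ has $x(V)\ge2^{-j}n/(\log n)^c$. For $j=1$, this point satisfies all clique and SCF inequalities.*

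PROOF. Let $G$ be the complement of one of the graphs of [3]. Theorem 3 gives the first property. The vector with all entries $(\log n)^{-c}$ lies in $\mathrm{QSTAB}(G)$, so (3) gives the second. □

### 3.2 Examples

The next lemma allows us to check a point against all SCF inequalities at once.

**Lemma 2** *Write an SCF inequality as $c^Tx\le k$, by dividing (1) by $q-r$. Let $U$ induce a triangle-free subgraph. Then $c(U)\le2k+1$. If $c(U)>2k$, at most $2k+1$ vertices of $U$ have a positive coefficient.*

PROOF. Every clique meets $U$ in at most two vertices, so $\mu(U)\le2p$. If $\ell^*(U)\ge2k+2$, then (5) gives

$$c(U)\le\frac{2p-(2k+2)r}{q-r}=2k.$$

Otherwise $\ell^*(U)\le2k+1$. Both claims then follow, because $c_v\le\ell^*_v$ and each $\ell^*_v$ is a non-negative integer. □

**Example 1:** Let $G$ be the Wagner graph, with vertex set $\mathbb Z_8$ and with $i$ adjacent to $i\pm1$ and $i+4$. The sets $\{0,1,2,3\}$ and $\{4,5,6,7\}$ induce paths. Draw each on a circle in its natural order. The neighbourhoods of $0,1,2,3$ on the second circle are $\{7,4\}$, $\{5\}$, $\{6\}$ and $\{7,4\}$, which are intervals. The symmetry $i\mapsto i+4$ handles the other side, so $G$ is a knit.

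Multiplication by 3 maps $G$ onto the $(8,3)$-web. So $G$ is near-bipartite, and $x(V)\le3$ is an SF inequality by Theorem 2.

Now set every $x_v$ to $2/5$. Since $G$ is triangle-free, this point satisfies the clique inequalities. By Lemma 2 it satisfies every SCF inequality, because $\frac25(2k+1)\le k$ for $k\ge2$. But $x(V)=16/5>3$. □

**Example 2:** Let $V_1$ induce a 5-cycle and $V_2$ a 7-cycle, and add all edges between them. This graph is also a knit. Its 35 maximal cliques, with $q=14$, give the SCF inequality $7x(V_1)+3x(V_2)\le14$. Theorem 2 gives the stronger SF inequality

$$7x(V_1)+\tfrac{14}3x(V_2)\le14.\tag{9}$$

Set $x_v=2/7$ on $V_1$ and $x_v=1/7$ on $V_2$. This point satisfies the clique inequalities, but makes the left-hand side of (9) equal to $44/3$.

We claim that it satisfies every SCF inequality $c^Tx\le k$. If $k\ge3$, Lemma 2 gives $c^Tx\le\frac37(2k+1)\le k$. If $k=2$, the lemma gives $c(V_1)\le5$. Also $c(V_2)\le4$. Otherwise, at most five vertices of $V_2$ would have positive coefficients, and these can be covered by two stable sets, each of weight at most 2. Hence $c^Tx\le\frac{10}7+\frac47=2$. □

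Either example establishes the following.

**Proposition 2** *Conjecture 1 of [10] is false: the non-negativity, clique and SCF inequalities do not describe $\mathrm{STAB}(G)$ for every knit.*

Our last example uses positive charges together with the second term in the definition of $a_v$.

**Example 3:** Choose integers $k\ge2$, $D\ge1$ and $h\ge1$, and put

$$w=4kDh,\qquad p=(k+1)w-D-hk(k+1)/2.$$

The vertices of $G$ are the sets $A\subseteq\{1,\dots,p\}$ with $w-D<|A|\le w$. Two distinct vertices are adjacent if they share more than $h$ elements. Call $d(A)=w-|A|$ the *deficit* of $A$, and consider

$$\sum_{A\in V}\big(D-d(A)\big)x_A\le kD.\tag{10}$$

Its coefficients take all the values $1,\dots,D$. □

**Proposition 3** *Inequality (10) is an SF inequality and defines a facet of $\mathrm{STAB}(G)$. It is not valid for $\mathrm{TH}(G)\cap\mathrm{SC}^j(G)$ whenever $2^jk<(3/2)^{h+1}$. For fixed $k$ and $D$, its split rank is $\Omega(\log|V|)$ as $h\to\infty$.*

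PROOF. Let $C_i=\{A\in V:i\in A\}$ for $i=1,\dots,p$. Use unit levels and charges $h/2$, so that (6) holds. Take $t=1$ and $q=w-hk/2$. Then $p=(k+1)q-D$, so $\lfloor p/q\rfloor=k$ and $r=q-D\ge3kDh$. Moreover $m_A=q-d(A)$, and so $a_A=D-d(A)\ge1$. Since $\frac h2(kD+a_A)\le hkD\,a_A\le r\,a_A$, we have $R=V$. Thus (10) is an SF inequality.

Next we show that it defines a facet. Call a stable set a *root* if it satisfies (10) with equality. Call it *regular* if any two of its members share exactly $h$ elements and no three share an element.

A regular set with at most $k+1$ members of prescribed sizes is built by giving each pair its own block of $h$ elements, and completing each member with private elements. Every member receives a private element, because $w-D>kh$. Counting the elements used shows that the following regular roots exist:

- $k$ members of deficit zero, which use $p-(w-D-kh)<p$ elements;
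- $k+1$ members with any deficits in $\{0,\dots,D-1\}$ summing to $D$, which use exactly $p$ elements.

Every deficit occurs in one of these roots.

Suppose that all roots satisfy $c^Tx=\gamma$. Take distinct members $A$ and $B$ of a regular root. Form $A'$ from $A$ by exchanging an element of $A\cap B$ for a private element of $B$. Replacing $A$ by $A'$ gives another root, so $c_A=c_{A'}$. Permutations of $\{1,\dots,p\}$ preserve roots, so this equality holds for any two vertices that differ by one exchange. Hence $c_A$ depends only on $d(A)$.

Write $c_A=c_0-g(d(A))$, with $g(0)=0$. Roots of the first kind give $\gamma=kc_0$. Roots of the second kind then give $\sum_ig(d_i)=c_0$ for their deficits $d_i$. For $1\le d\le D-2$, compare the deficit lists $(d,1,D-d-1)$ and $(d+1,D-d-1)$, padded with zeros. This yields $g(d+1)=g(d)+g(1)$. If $D\ge2$, the list $(1,D-1)$ now yields $Dg(1)=c_0$. Thus $c_A=c_0(D-d(A))/D$, which also holds when $D=1$. The equation is a multiple of the one given by (10), so (10) defines a facet.

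Finally, by Katona's bound, a clique of $G$ contains at most $M=\binom p{w-h-1}$ vertices of deficit zero. The point equal to $1/M$ on these vertices, and zero elsewhere, therefore lies in $\mathrm{QSTAB}(G)$. We have

$$\frac{p-w}w=k-\frac1{4kh}-\frac{k+1}{8D}\ge\frac{7k-2}8\ge\frac32.$$

At this point, the left-hand side of (10) is

$$\frac DM\binom pw=D\prod_{i=0}^h\frac{p-w+1+i}{w-i}\ge D\,(3/2)^{h+1}.$$

By (3), inequality (10) is not valid for $\mathrm{SC}^j(G)$ when $2^jk<(3/2)^{h+1}$. Since $\log_2|V|\le p=O(h)$ for fixed $k$ and $D$, the bound on the split rank follows.

Nor is (10) valid for $\mathrm{TH}(G)$, since it would then define a facet of $\mathrm{TH}(G)$ that is not given by a clique or non-negativity inequality.

Let $y$ be a relative interior point of our facet. Any hyperplane through $y$ that supports a convex superset of $\mathrm{STAB}(G)$ must be the hyperplane of that facet. So $y$ is an interior point of both $\mathrm{TH}(G)$ and $\mathrm{SC}^j(G)$. Their intersection therefore contains points that violate (10). □

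## 4 Some Open Questions

We end with three questions. The first concerns separation, which was left open for SCF inequalities in [10] and which we have not settled either. The proof of Theorem 3 suggests generating the sets by random hyperplanes from a semidefinite solution. We have not tested whether this gives useful cuts.

The second is whether Theorem 3 has a weighted analogue. Is there an absolute constant $\rho$ such that every non-negative point satisfying all SF inequalities lies in $\rho\,\mathrm{TH}(G)$?

The third is to describe the stable set polytope of a knit. SF inequalities cut off the points in Examples 1 and 2, but we do not know whether they suffice in general.
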